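# Minimax Variance at an Unknown Level of Contamination: A Fully Efficient Estimator of a Normal Mean and a Sharp Threshold

Claude

*Autonomous unpublished manuscript*

**Summary.** A minimum distance estimator can be fully efficient at the model and still resist outliers. We ask whether it can also have minimax variance when neither the amount nor the form of the contamination is known. We settle this for the univariate normal location model with known scale, without any symmetry assumption. The criterion is the asymptotic dispersion of the estimator about its own centre, taken uniformly over the gross error neighbourhood. A translation equivariant estimator can attain Huber's bound at every contamination level in a nondegenerate interval if and only if that interval lies in $[0,\varepsilon^*]$, where $\varepsilon^*=0.1653\ldots$. One explicit minimum distance estimator covers this whole range. It needs no smoothing or tuning and has breakdown point $1/2$, yet its influence function at the model is that of the sample mean.

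## 1. Introduction

Since the work of Beran (1977) and Lindsay (1994), minimum distance methods have offered a way to reconcile efficiency with robustness. The $S$-divergence family of Ghosh et al. (2017) unites two of the main approaches. The power divergences give full efficiency but require smoothing in continuous models. The density power divergences (Basu et al., 1998) avoid smoothing but give up some efficiency. Ghosh et al. showed that members of their family with the same influence function at the model can behave very differently away from it. It is then natural to ask how well an estimator with the efficient influence function can possibly behave under contamination.

The classical benchmark is the minimax variance $V(\varepsilon)$ of Huber (1964). His theorem assumes that the contamination level $\varepsilon$ is known and that the contamination is symmetric. Under symmetry the first assumption can be avoided, since adaptive estimators are efficient at each fixed symmetric law (Stone, 1975; Beran, 1978). Without symmetry, Huber's estimator and the trimmed mean exceed $V(\varepsilon)$ even when $\varepsilon$ is known (Huber, 1981, Section 4.9; Collins, 1986). Some minimum distance estimators have arbitrarily large variances close to the model (Donoho and Liu, 1988).

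Several neighbouring problems have been studied. Fraiman et al. (2001) optimize over M-estimators on a full neighbourhood of known size. Rieder et al. (2008) compute the cost of not knowing the radius of a shrinking neighbourhood. Minsker and Ndaoud (2021) and Dalalyan and Minasyan (2022) combine efficiency with optimal or nearly optimal rates. Roy et al. (2026) minimize the variance at the model, within a class of divergences, under a breakdown constraint.

We drop both of Huber's assumptions and keep his exact constant. Ignorance of $\varepsilon$ turns out to cost nothing up to about $16.5\%$ contamination, whereas no interval of larger levels can be served by a single equivariant estimator. Our estimator is a trimmed mean of shifted order statistics. As in Jaeckel (1971), the data determine the trimming. Here, however, the two trimming proportions form a saddle point of the estimate itself, which is what controls their effect under asymmetry.

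Section 2 formulates the problem and states the main theorem. The estimator is constructed in Section 3, its variance inequality is proved in Section 4, and its asymptotic properties follow in Section 5. Section 6 shows that the threshold is sharp. Section 7 treats breakdown and bias, and Section 8 concludes.

Throughout, $\phi$ and $\Phi$ are the standard normal density and distribution function, $\bar\Phi=1-\Phi$ and $P=2\Phi-1$. For an interval $J$, $\psi_J(x)$ is the point of $J$ nearest to $x$. The numerical inequalities in the proofs need only tabulated values of $\phi$ and $\Phi$.

## 2. The Minimax Variance Problem

### 2.1. Huber's Bound

All estimators will be translation equivariant, so we centre the model at zero. Let $\mathcal N_\varepsilon$ be the set of laws $(1-\varepsilon)\Phi+\varepsilon K$, with $K$ arbitrary. For $t>0$ put
$$e(t)=\frac{\phi(t)}t-\bar\Phi(t),\qquad c(t)=\frac1{1+2e(t)},\qquad p(t)=\frac{c(t)\phi(t)}t,\qquad I(t)=c(t)P(t)=1-2p(t).$$
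Differentiation gives
$$e'=-\frac{\phi}{t^2},\qquad \frac{c'}c=\frac{2p}t,\qquad I'=2p\Big(t+\frac It\Big),\qquad I''=-2p\Big(t^2+3I-2+\frac{2I^2}{t^2}\Big).\tag{1}$$
In particular $e$ is positive, convex and decreasing. The ratio $e(t)/\phi(t)=\int_0^\infty (t+x)^{-2}\exp(-tx-x^2/2)\,dx$ is also decreasing.

To a level $\varepsilon\in(0,1)$ we associate the solution $k$ of $c(k)=1-\varepsilon$. Huber's least favourable law $F_k\in\mathcal N_\varepsilon$ has density
$$f_k(x)=c(k)\,\phi(x)\exp\{(|x|-k)_+^2/2\}.$$
Its location score is $\psi_{[-k,k]}$ and its Fisher information is $I(k)$, so that $I(k)<k^2$. Huber's bound is $V(\varepsilon)=1/I(k)$, with $V(0)=1$.

**Definition 2.1.** A sequence of translation equivariant estimators $T_n$, based on $n$ independent observations from $G$, *attains Huber's bound at level $\varepsilon$* if there are constants $t_n(G)$ such that, for every $x>0$,
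$$\limsup_{n\to\infty}\ \sup_{G\in\mathcal N_\varepsilon}\Pr\nolimits_G\{\sqrt n\,|T_n-t_n(G)|>x\}\le 2\bar\Phi\big(x/\sqrt{V(\varepsilon)}\big).\tag{2}$$

Uniform asymptotic normality, as in Salibián-Barrera and Zamar (2004), with variance at most $V(\varepsilon)$ implies (2). The right hand side cannot be lowered, even at $F_k$ alone. Indeed, by equivariance, the probability that $\sqrt n|T_n-t_n|\le x$ is at most the total variation distance between samples from two translates of $F_k$ lying $2x'/\sqrt n$ apart, for any $x'>x$. This distance tends to $P(x'\sqrt{I(k)})$.

**Remark 2.1.** By the general formula of Ghosh et al. (2017), the influence function of the minimum $S_{(\alpha,\lambda)}$-divergence functional at $F_k$, when it exists, is proportional to
$$x\,\phi^\alpha(x)\exp\{\lambda(1-\alpha)(|x|-k)_+^2/2\}.$$
This is never proportional to the score. Its variance therefore exceeds $V(\varepsilon)$ for every $\varepsilon>0$, and we must look outside that family.

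### 2.2. The Threshold and the Main Result

By (1), the derivative of $\log\{(1-I)k^2I^{-3/2}\}$ with respect to $\log k$ is $2-(k^2+I)(3-I)/(2I)$. This is negative, because $I<\min(1,k^2)$. Hence the equation
$$\{1-I(k)\}\,k^2=I(k)^{3/2}\tag{3}$$
has at most one root. The root is $k^*=0.9406\ldots$, and the left hand side is the larger one for $k<k^*$. Put $c^*=c(k^*)$ and $\varepsilon^*=1-c^*=0.1653\ldots$.

**Theorem 2.1.** *Let $\mathcal E\subset[0,1)$ be an interval containing more than one point. There is a sequence of translation equivariant estimators attaining Huber's bound at every level in $\mathcal E$ if and only if $\mathcal E\subset[0,\varepsilon^*]$.*

*The estimator of Definition 3.1 attains the bound at every level in $[0,\varepsilon^*]$. It is asymptotically equivalent to the sample mean at the normal model, and its breakdown point is $1/2$.*

This follows from Theorems 5.1, 6.1 and 7.1. Table 1 illustrates the positive part.

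**Table 1.** The bound attained by the proposed estimator over all of $\mathcal N_\varepsilon$, and the maximal variances of three Huber estimators under symmetric contamination only

| $\varepsilon$ | 0 | 0.01 | 0.05 | 0.10 | 0.15 |
|---|---|---|---|---|---|
| Proposed, $V(\varepsilon)$ | 1.000 | 1.065 | 1.256 | 1.490 | 1.748 |
| Huber, cutoff 2 | 1.010 | 1.065 | 1.307 | 1.665 | 2.100 |
| Huber, cutoff 1.5 | 1.037 | 1.078 | 1.258 | 1.522 | 1.842 |
| Huber, cutoff 1 | 1.107 | 1.140 | 1.284 | 1.495 | 1.748 |

## 3. The Minimum Convex Order Distance Estimator

### 3.1. The Distance and Its Estimating Equation

Let $\kappa=I(k^*)/k^*=0.5795\ldots$, and let $m$ be the odd function with
$$m(t)=\kappa t\quad(0\le t\le k^*),\qquad m(t)=I(t)\quad(t\ge k^*).$$
Our reference law has distribution function $M=(1+m)/2$. Thus, for $k\ge k^*$, the mass it gives to $[-k,k]$ is Huber's least Fisher information. Write $\mu=M'$, $q=1-M$ and $M_\theta=M(\cdot-\theta)$.

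**Definition 3.1.** Put
$$D(G,\theta)=\sup_x\big\{E_G(|X-x|-|X|)-E_{M_\theta}|X-x|\big\}.$$
Let $T(G)$ be the average of the smallest and largest minimizers of $D(G,\cdot)$. The estimator is $T_n=T(G_n)$, where $G_n$ is the empirical distribution.

The function $D(G,\cdot)$ is finite and continuous and tends to infinity with $|\theta|$. So $T$ is well defined, and it is translation equivariant. If $G$ has a mean, then $D+E_G|X|$ is nonnegative, and vanishes exactly when $G$ is below $M_\theta$ in the convex order. We use the word "distance" in this one sided sense.

Up to a constant and a factor two, the expression maximized in $D$ is
$$H(x)=\int_\theta^x\{G(t)-M_\theta(t)\}\,dt .$$
Since $q$ is integrable at $+\infty$, $H$ extends continuously to $[-\infty,\infty]$, with values in $[-\infty,\infty)$. Every minimizer of $D$ solves the estimating equation
$$\Psi(\theta,G):=\max_{x\ge\theta}H-\max_{x\le\theta}H=\sup_{b\ge0}\,\inf_{a\ge0}\int_{-a}^b\{G(\theta+t)-M(t)\}\,dt=0.\tag{4}$$
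Otherwise all maximizers of $H$ would lie strictly on one side of $\theta$, and moving $\theta$ slightly away from them would decrease $D$. As $\Psi$ is nondecreasing in $\theta$, $T(G)$ also solves (4).

At a solution of (4), $H$ has global maximizers $x_1\le\theta\le x_2$, possibly infinite. We call $J=[x_1,x_2]$ a *window*. The derivative of $H$ has only upward jumps, so $G$ is continuous and equal to $M_\theta$ at each finite end of a window. Section 5 shows that, if $G\in\mathcal N_{\varepsilon^*}$ has a unique window, the influence function of the estimator is
$$IF(x;T,G)=\frac{\psi_J(x)-E_G\psi_J}{G(J)}.\tag{5}$$

**Remark 3.1.** For convex $f$ and $g$ one has $\sup(f-g)=\sup(g^*-f^*)$, the stars denoting conjugates (Toland, 1978). This gives
$$D(G,\theta)=\text{constant}+2\max_{0\le v\le1}\int_{1/2}^v(\theta+M^{-1}-G^{-1}).$$
For $G=G_n$ the maximum occurs at a multiple of $1/n$. For odd $n$ it follows that
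$$T_n=\min_{j\ge(n+1)/2}\ \max_{i\le(n+1)/2}\ \frac1{j-i+1}\sum_{l=i}^j\Big(X_{(l)}-n\int_{(l-1)/n}^{l/n}M^{-1}\Big).$$
This is the middle value of a decreasing isotonic regression, and is computed in linear time after sorting. Envelopes of integrated quantile differences also appear in the convex order projections of Alfonsi et al. (2020).

### 3.2. Properties of the Reference Law

Let $u(t)=c(t)\phi(t)$ and $m_0(t)=m(t)-\kappa t$, and put
$$\gamma=\sqrt{I(k^*)}=0.7383\ldots,\qquad \sigma_1=\kappa-2u(k^*)=0.1516\ldots,\qquad \sigma_2=I'(k^*)-\kappa=0.1119\ldots.$$
By (1) and (3), $k^*\sigma_1=\gamma^2-\gamma^3$ and $k^*\sigma_2=\gamma^3-\gamma^4$. The threshold enters the positive result through the resulting identity
$$\sigma_2=\gamma\sigma_1.\tag{6}$$

**Lemma 3.1.**

(a) *On $(k^*,\infty)$ we have $(\log u)'\le-0.45$ and $-0.8\le m''<0$.*

(b) *There is $k_1\in(1.25,1.35)$ such that $m_0\ge0$ on $[0,k_1]$, and $m(t)/t>m(a)/a$ whenever $a>k_1$ and $0<t<a$. Also $m''\le-0.4$ on $(k^*,k_1)$, and $m_0(t)\le\min(0.016,\,0.018t)$ for $t\ge0$.*

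(c) *For $t\ge0$, $\ q(t)\{t+\int_t^\infty q\}\le\mu(t)$.*

(d) *For $x\le1/2$, $\ c^*\Phi(x)>M(x-1/2)$.*

*Proof:* On $(k^*,\infty)$, $(\log u)'=2p/t-t\le-0.45$. Also $m''<0$ there by (1), because $t^2+2I^2/t^2\ge2\sqrt2\,I$ and $I>1/2$. So $m_0$ is concave on $[k^*,\infty)$ and vanishes at $k^*$. Since $m_0(1.25)>0>m_0(1.35)$, its second zero $k_1$ has the first two properties in (b).

For $t=k^*+x\le k_1$ we have $x<0.41$ and $\kappa t\le m(t)\le m(k^*)+I'(k^*)x$. Hence (1) gives
$$-m''\ge(0.454-0.692x)(1.19+3.6x)\ge0.4 .$$
It follows that $m_0\le\sigma_2^2/0.8<0.016$, which proves (b).

In particular $m(t)\le0.6t$, so $-m''\le2\phi(t)(t+1.8-1.28/t)$ for $t>k^*$. At $t=1.1$ this bound is less than $0.757$ and has logarithmic derivative in $(0,0.09)$. Its logarithm has second derivative at most $-1$. The bound therefore stays below $0.8$, which proves (a).

For $t>k^*$ we have $\mu/q=t+m/t$ and $\int_t^\infty q\le\bar\Phi(t)/t<m/t$, which gives (c). The ratio $\mu/q$ increases there, as $m<t^2$. Thus $\int_{k^*}^\infty q\le p(k^*)/(k^*+\kappa)<0.15$. For $t\le k^*$ the left hand side of (c) is consequently at most
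$$q\Big\{\frac{(1-q)^2-p(k^*)^2}{\kappa}+0.15\Big\}\le\frac4{27\kappa}+0.031<\frac\kappa2 .$$

For (d), put $t=-x$. If $-1/2\le t\le3/4$, twice the difference of the two sides is
$$m(t+\tfrac12)-c^*P(t)-\varepsilon^*\ge\frac\kappa2-\varepsilon^*-\{c^*P(t)-\kappa t\}\ge\frac\kappa2-\varepsilon^*-0.066>0.$$
If $t\ge3/4$, the inequality $\bar\Phi(t)\ge\phi(t)/(t+0.8)$ gives $q(t+\frac12)/\bar\Phi(t)\le1.24\exp(-1/2)<c^*$. ∎

## 4. The Variance Inequality

In this section the contaminating law may put mass at $\pm\infty$.

**Theorem 4.1.** *Let $0<\varepsilon\le\varepsilon^*$ and $G\in\mathcal N_\varepsilon$. Let $\theta$ solve (4), and let $J$ be a window. Then $|\theta|<1/2$, $\theta$ is interior to $J$, and*
$$\mathrm{Var}_G(\psi_J)\big/G(J)^2\le V(\varepsilon).$$

The proof occupies the rest of the section. Write $c=c(k)=1-\varepsilon$, where $k\ge k^*$. By reflection we may assume $\theta\ge0$. Since $2G(J)-I(k)\le G(J)^2/I(k)$, the inequality follows once we show that
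$$C:=\mathrm{Var}_G(\psi_J)-2G(J)+I(k)\le0.\tag{7}$$

Put $h=cP-m$ and $d(t)=2ce(t)-\varepsilon=2c\{e(t)-e(k)\}$. The definitions give
$$h(t)=m(t)\,d(t)\qquad(t\ge k^*).\tag{8}$$
Together with the concavity of $P$ on $[0,k^*]$, this shows that $h>0$ on $(0,k)$ and $h<0$ on $(k,\infty)$.

### 4.1. Removing the Contamination

If $\theta\ge1/2$, Lemma 3.1(d) gives $G>M_\theta$ on $(-\infty,\theta]$, so $H$ has no maximizer $x_1\le\theta$. Hence $\theta<1/2$. Put
$$\rho(x)=\mu(x-\theta)-c\phi(x).$$
On $(-0.44,0.5)$ we have $\rho=\kappa/2-c\phi<0$, so $H$ is strictly convex there. Therefore $x_1\le-0.44$ and $x_2\ge0.5$, and $\theta$ is interior to $J$.

For an interval $J'=[-A,B]$ containing $\theta$, define
$$U(J')=\mathrm{Var}_{M_\theta}(\psi_{J'})-2M_\theta(J')+I(k),$$
$$C_1(A,B)=U(J')+\int_{J'}(x+A)(B-x)\rho,\qquad C_2(A,B)=U(J')+\int_{J'}(k^2+2-x^2)_+\,\rho .$$

**Lemma 4.2.** *If $\theta\in[-A,B]\subset J$ with $A$ and $B$ finite, then $C\le C_1(A,B)$.*

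*Proof:* The laws $G$ and $M_\theta$ give equal mass to $J$ and to each side of it. For $t\in J$, integration by parts gives
$$\int_J(x-t)_+\,d(G-M_\theta)=\int_J(t-x)_+\,d(G-M_\theta)=H(t)-\max H\le0.\tag{9}$$
Hence $\int_J\chi\,d(G-M_\theta)\le0$ for convex $\chi$ of at most quadratic growth, with equality for affine $\chi$. Take $\chi=x^2+\omega$, where $\omega=(x+A)_+(B-x)_+$. Since $dG\ge c\,d\Phi$,
$$\mathrm{Var}_G(\psi_J)-\mathrm{Var}_{M_\theta}(\psi_J)\le\int\omega\,d(M_\theta-G)\le\int\omega\rho .$$
It remains to show that $U(J)\le U([-A,B])$. For $a,b\ge0$,
$$\partial_bU([\theta-a,\theta+b])=2q(b)\Big(b+\int_b^aq\Big)-2\mu(b)\le0$$
by Lemma 3.1(c). The same holds for $\partial_a$ by symmetry. ∎

### 4.2. The Core of the Window

Let $\Lambda(x)=\int_0^x\{cP(t)-m(t-\theta)\}\,dt$. Then $\Lambda''=-2\rho$, the function $\Lambda(x)+\varepsilon|x|$ is bounded, and $2H-\Lambda$ is convex. The last fact implies that $\Lambda$ touches its least concave majorant at every finite maximizer of $H$.

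Let $(-A,B)$ be the component containing $0$ of the set where $\Lambda$ lies strictly below this majorant. The majorant is affine there, with some slope $\Delta\le\varepsilon$. We call $J_0=[-A,B]$ the *core*. It is contained in $J$, and $A\ge0.44$ and $B\ge0.5$.

If $\theta=0$, then $\Lambda'=h$ and $A=B=k$. If $\theta>0$, then $c\Phi>M_\theta$ near $-\infty$, so $x_1$ and $A$ are finite. Put
$$L(t)=E_{M_\theta}\psi_{[-t,t]}=\frac12\int_{t-\theta}^{t+\theta}m=\frac{\Lambda(t)-\Lambda(-t)}2 .$$
The tangent at $-A$ lies above $\Lambda$ at $A$, so $\Delta\ge L(A)/A>0$. Since the majorant is bounded above, $B$ is finite too. Using the tangent at $B$ in the same way, and writing $a=A+\theta$ and $b=B-\theta$, we obtain
$$\Delta=m(a)-cP(A)=cP(B)-m(b),\qquad \frac{L(A)}A\le\Delta\le\frac{L(B)}B\le(\kappa+0.018)\theta.\tag{10}$$
The argument for (9), applied to $\Lambda(x)-\Delta x$, gives
$$\int_{J_0}\chi\rho\ge0\ \text{ for convex }\chi,\ \text{ with equality for affine }\chi.\tag{11}$$

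Let $s=(A+B)/2$ and $\delta=(B-A)/2$, and put $y=E_{M_\theta}\psi_{J_0}-\delta=\frac12\int_b^am$. The affine case of (11) yields
$$\int_b^am-s\{m(a)-m(b)\}=2c\int_{J_0}(x-\delta)\phi,\tag{12}$$
$$C_1(A,B)=\Gamma(s,\delta)-y^2,\qquad \Gamma(s,\delta)=s^2+I(k)-c\int_{\delta-s}^{\delta+s}\{s^2+2-(x-\delta)^2\}\phi .\tag{13}$$
The right hand side of (12) has the sign of $-\delta$. Direct calculation gives
$$\Gamma(k,0)=0,\qquad\partial_s\Gamma(s,0)=-2s\,d(s),\qquad\partial_\delta\Gamma=2c\delta\{\Phi(\delta+s)-\Phi(\delta-s)\}.\tag{14}$$
In particular (7) holds when $\theta=0$. From now on $\theta>0$. Put $r=\gamma/(1+\gamma)=0.4247\ldots$.

**Lemma 4.3.** *If $A\le k$, then $\theta\le\varepsilon/\kappa$. Moreover, at least one of the following holds:*

(I) *$k<a\le k_1$, $\ \theta\le\varepsilon/\kappa$, and $A,B\in[k-r\theta,\,k+r\theta]$;*

(II) *$A\ge k$ and $A>B$.*

*Proof:* First let $a>k_1$. By (10) and Lemma 3.1(b),
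$$\Delta\ge\theta m(a)/a>m(a)-m(A)=\Delta+h(A),$$
so $A>k$. If $b\ge a$, then $\Delta\le c\{P(B)-P(b)\}\le2\theta\phi(a)$. This would give $m(a)\le2a\phi(a)<1/2$, which is false. So $b<a$. The inequality $m(t)>t\,m(a)/a$ on $[b,a)$ now makes the left hand side of (12) positive. Thus $\delta<0$, and (II) holds.

Now let $a\le k_1$. Then (10) gives $\kappa\theta\le\Delta\le\varepsilon$, so that $r\theta<0.122$. With $P_0(t)=cP(t)-\kappa t$, it also gives
$$m_0(a)-P_0(A)=P_0(B)-m_0(b)\in[0,\,0.018\theta].\tag{15}$$
The function $P_0$ is concave on $[0,\infty)$ and satisfies
$$P_0(k)=m_0(k),\qquad P_0(0.44)>0.028,\qquad -P_0'(t)\ge\sigma_1-(k-t)_+/2 .$$
The last inequality uses $u(k)\le u(k^*)$ and $|\phi'|<1/4$. Hence, if $t\ge0.44$ and $P_0(t)\le0.016$, then $P_0$ is strictly decreasing on $[t,\infty)$. If also $t\le k$, then
$$P_0(t)-P_0(k)\ge\int_0^{k-t}(\sigma_1-x/2)_+\,dx.\tag{16}$$

*The left end.* By (15), $P_0(A)\le0.016$. Thus $m_0(a)\ge P_0(A)>P_0(a)$, so $h(a)<0$ and $a>k$. If $k-A>\gamma(a-k)$, then (16), (6) and Lemma 3.1(b) give
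$$P_0(A)-P_0(k)\ge\int_0^{a-k}(\sigma_2-\gamma^2x/2)_+\,dx>\int_0^{a-k}(\sigma_2-0.4x)\,dx\ge m_0(a)-m_0(k).$$
This contradicts (15). So $k-A\le\gamma(a-k)$, which means $A\ge k-r\theta$.

*The right end.* Suppose $B>k$. Then $b<k$, since otherwise $m_0(b)\ge P_0(b)>P_0(B)$. Therefore
$$\sigma_1(B-k)\le P_0(k)-P_0(B)\le m_0(k)-m_0(b)\le\sigma_2(k-b).$$
By (6), $B\le k+r\theta$.

This proves (I) when $A\le B$. The only case not yet covered is $B<A<k$. There (10) gives
$$\{m(a)-m(A)\}-\{m(B)-m(b)\}=h(A)+h(B)>0 .$$
As $m$ is concave on $[k^*,\infty)$, this forces $b<k^*$. Hence $P_0(B)\le0.018\theta$ by (15), while $P_0(k)\ge0$. If $k-B>r\theta$, then (16) gives $P_0(B)\ge r\theta(\sigma_1-r\theta/4)>0.018\theta$, a contradiction. So (I) holds. ∎

### 4.3. Proof of (7) in Case (I)

Let $\eta=|s-k|$ and $\bar s=\max(s,k)$. Then $\eta+|\delta|\le r\theta<0.122$. By (14) and (1),
$$\Gamma(s,0)\le\frac{2c\,\phi(\min(s,k))}k\,\eta^2\le\frac{2u(k^*)+\eta/2}{k^*}\,\eta^2\le I(k)\eta^2 .$$
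Using (14) again,
$$\Gamma(s,\delta)\le I(k)\eta^2+cP(s)\delta^2\le I(k)(\bar s/k)^2(r\theta)^2 .$$
On $[k^*,k_1]$ we have $tI'\le(\kappa+\sigma_2)t<2I$, so $I(k)/k^2\le(\gamma/k^*)^2$. Consequently
$$\Gamma(s,\delta)\le(\gamma\bar s\,r\theta/k^*)^2=\{\kappa\bar s(1-r)\theta\}^2 .$$
On the other hand $m(t)\ge\kappa t$ on $[b,a]$, and $s>\theta$. Thus
$$y\ge\kappa s(\theta-\delta)\ge\kappa s\{(1-r)\theta+\eta\}\ge\kappa\bar s(1-r)\theta .$$
Now (13) and Lemma 4.2 give $C\le0$.

### 4.4. Proof of (7) in Case (II)

The weights in $C_2$ and $C_1$ differ by a convex function, so (11) gives $C\le C_1(A,B)\le C_2(A,B)$. We first record two facts about $C_2$, valid for general arguments $A$ and $B$.

If $A,B\le\sqrt{k^2+2}$, integration gives
$$C_2(A,B)=\int_k^At\{cP(A)-m(A+\theta)-d(t)\}\,dt+\int_k^Bt\{cP(B)-m(B-\theta)-d(t)\}\,dt-\big(E_{M_\theta}\psi_{[-A,B]}\big)^2.\tag{17}$$

**Lemma 4.4.** *If $\theta\ge0$ and $A\ge\max(k,B)$, then $\partial_AC_2(A,B)\le0$.*

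*Proof:* Put $a=A+\theta$ and $\omega=(k^2+2-A^2)_+$. We have $E_{M_\theta}\psi_{[-A,B]}\le\theta$ and $\mu(a)=u(a)\{1+m(a)/a^2\}$. Hence
$$\partial_AC_2\le2u(a)-2\mu(a)+\omega\{\mu(a)-c\phi(A)\}\le\frac{u(a)}{a^2}\Big\{-(2-\omega)m(a)+\omega a^2\log\frac{u(a)}{c\phi(A)}\Big\}.$$
This is negative if $\omega=0$, so assume $\omega>0$. Let
$$\ell=\log\frac{c(A)}{c}=\int_k^A\frac{2u(t)}{t^2}\,dt\le\frac{2p(k)(A-k)}A .$$
Also $\ell\le-\log c^*<0.19$. By Lemma 3.1(a), the logarithm in the braces is at most $\ell-0.45\theta$. The product $(A+\theta)^2(\ell-0.45\theta)$ decreases in $\theta$, because $2\ell<0.45A$. It is therefore at most $2p(k)A(A-k)$.

Finally $\omega A\le A+k$, because $A(A+k)\ge1$. So the expression in braces is at most $(A^2-k^2)\{2p(k)-I(k)\}$. This is nonpositive, as $I(k)>1/2$. ∎

We return to the core $[-A,B]$.

*Suppose $B\le k$.* By Lemma 4.4, (17) and (10),
$$C\le C_2(k,B)\le\int_B^kt\{d(t)-\Delta\}\,dt .$$
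The function $d$ is convex and decreasing with $d(k)=0$. It is thus enough to show that $\Delta\ge d(B)/2$. If $B\ge k^*$, this follows from $\Delta\ge h(B)$ and (8).

If $B<k^*$, then (10) gives $\Delta=\kappa\theta+h(B)$ and $0\le h(B)\le0.018\theta$. On $[0.5,k^*]$ we have $20h\ge d$. Indeed, $20h-d$ is concave there and increases with $c$, and for $c=c^*$ it is positive at $0.5$ and zero at $k^*$. Thus $d(B)\le0.36\theta<\Delta$, as required.

*Suppose $B>k$.* By Lemma 3.1(a), and since the jump of $m'$ at $k^*$ is upward, for $t\ge k$ we have
$$M_\theta([-t,t])\ge m(t)-0.4\theta^2,\qquad L(t)\ge\theta\{m(t)-0.034\}.\tag{18}$$
Let $t_1=\sqrt{k^2+1}$ and $k\le t\le t_1$. If $\theta$ were zero, Lemma 4.4 and symmetry would give $C_2(t,t)\le C_2(k,k)=0$. Comparing with that value in (17), we obtain
$$C_2(t,t)\le\theta^2\big[\,0.4(t^2-k^2)-\{m(t)-0.034\}^2\big]\le0.\tag{19}$$
For the last step, use $t^2-k^2<0.56$ and $m(t)>0.54$ when $t\le1.2$, and $m(t)>0.70$ otherwise. If $B\le t_1$, then $C\le C_2(B,B)\le0$ by Lemma 4.4 and (19).

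If $B>t_1$, Lemma 4.2 gives
$$C\le C_1(t_1,t_1)=C_2(t_1,t_1)-\int_{-t_1}^{t_1}\rho .$$
By (8), (18) and $e(t_1)/e(k)\le\exp(-1/2)$,
$$\int_{-t_1}^{t_1}\rho\ge m(t_1)\,\varepsilon\Big\{1-\frac{e(t_1)}{e(k)}\Big\}-0.4\theta^2\ge0.3\varepsilon-0.4\theta^2 .$$
It remains to check that $\theta^2\le0.75\varepsilon$. By (10) and (18), $\theta\{m(A)-0.034\}\le\varepsilon A$.

If $A\le1.8$, concavity gives $m(A)-0.034\ge0.48A$. Then $\theta^2\le(\varepsilon/0.48)^2<0.75\varepsilon$.

If $A>1.8$, write $\Delta\le\varepsilon$ as $q(a)\ge c\bar\Phi(A)$. Since $q(a)\le\phi(a)/A$ and $\bar\Phi(A)\ge A\phi(A)/(1+A^2)$, we get $A\theta\le\log\{(1+A^{-2})/c\}<0.46$. Then $\theta^2\le\varepsilon A\theta/0.87<0.75\varepsilon$.

This completes the proof of Theorem 4.1. ∎

## 5. Asymptotic Properties of the Estimator

We use two standard results.

First, uniformly in $G$, a sample can be coupled with a Brownian bridge $W$ so that $\sup_x|\sqrt n(G_n-G)(x)-W(G(x))|=O_P(n^{-1/2}\log n)$ (Komlós et al., 1975).

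Second, let $Z$ be a function of a bounded centred Gaussian process with variances at most $\sigma^2$, and suppose that $Z$ is 1-Lipschitz for the supremum norm. Then each of the events $\pm(Z-\operatorname{med}Z)>x$ has probability at most $\bar\Phi(x/\sigma)$ for $x>0$ (Borell, 1975).

**Theorem 5.1.**

(a) *The estimator $T_n$ attains Huber's bound at every $\varepsilon\in[0,\varepsilon^*]$. One can take $t_n(G)=T(G)+O(n^{-1/2}\log n)$, uniformly in $G\in\mathcal N_{\varepsilon^*}$.*

(b) *If $G\in\mathcal N_{\varepsilon^*}$ has a unique window, then*
$$\sqrt n\{T_n-T(G)\}=n^{-1/2}\sum_{i=1}^n IF(X_i;T,G)+o_P(1),$$
*with $IF$ given by (5). At $G=\Phi$, $\ \sqrt n(T_n-\bar X_n)\to0$ in probability.*

*Proof:* Fix $\varepsilon\in(0,\varepsilon^*]$. Let $G\in\mathcal N_\varepsilon$ vary arbitrarily with $n$, and put $\theta=T(G)$. For any law and any location parameter in $[-1,1]$,
$$H(x)\le H(t)+\int_{t-1}^\infty q\qquad(x\ge t\ge1),\tag{20}$$
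and similarly on the left. Restricting the maxima in (4) to $|x|\le\log n$ therefore changes them by $o(1/n)$. Let $\mathcal L_n$ and $\mathcal R_n$ be the sets of points of $[-\log n,\theta]$ and $[\theta,\log n]$ at which $H\ge\max H-n^{-1/3}$.

*Step 1: near maximizers.* We claim that these sets stay away from $\theta$, and that
$$\limsup_n\ \sup_{x_1\in\mathcal L_n,\ x_2\in\mathcal R_n}\frac{\mathrm{Var}_G(\psi_{[x_1,x_2]})}{M_\theta([x_1,x_2])^2}\le V(\varepsilon).\tag{21}$$
Pass to a subsequence along which $G$, $\theta$, $x_1$ and $x_2$ converge on the extended line. The functions $H$ then converge locally uniformly. By (20), the limits of $x_1$ and $x_2$ maximize the limiting $H$, so they form a window of the limiting law.

Near maximality gives $\int_t^{x_2}(1-G)\le\int_{t-1}^\infty q+n^{-1/3}$ for $t\le x_2$. Integrating in $t$,
$$E_G\{\min(X,x_2)-t_0\}_+^2\le2\int_{t_0}^\infty\!\int_{t-1}^\infty q(x)\,dx\,dt+2n^{-1/3}\log n\qquad(t_0\ge1),$$
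and likewise on the left. The variances therefore converge, and Theorem 4.1 proves the claim.

*Step 2: expansion of the estimating equation.* Put
$$w=M_\theta([x_1,x_2]),\qquad \xi=\int_{x_1}^{x_2}W(G(t))\,dt,\qquad \zeta=\sqrt n\{H(x_2)-H(x_1)\}.$$
For $|z|\le\log^2n$, replacing $(\theta,G)$ by $(\theta+z/\sqrt n,G_n)$ changes $H$ on $[-\log n,\log n]$ by $O_P(n^{-1/2}\log^2n)$. With probability tending to one, the restricted maxima are thus attained in $\mathcal L_n$ and $\mathcal R_n$. Since $\mu$ is bounded, we obtain, uniformly in such $z$,
$$\sqrt n\,\Psi(\theta+z/\sqrt n,G_n)=\max_{\mathcal R_n}\min_{\mathcal L_n}(\zeta+\xi+zw)+o_P(1).$$
By Step 1, the main term increases in $z$ at a rate bounded away from zero. Its root is
$$Z_n=-\max_{\mathcal R_n}\min_{\mathcal L_n}\frac{\zeta+\xi}w .$$
This is $O_P(\log n)$, because $\max\min\zeta=o(1)$. As $\Psi$ is monotone, $\sqrt n(T_n-\theta)=Z_n+o_P(1)$.

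The variable $Z_n$ is a 1-Lipschitz function of the Gaussian process $\xi/w$, whose variances are the ratios in (21). Borell's inequality gives (2) with $t_n(G)=\theta+n^{-1/2}\operatorname{med}Z_n$. This proves (a) for $\varepsilon>0$.

*Step 3: a unique window.* Let $G$ be fixed, with unique window $J$. Then $\mathcal L_n$ and $\mathcal R_n$ shrink to the ends of $J$. At an infinite end, (9) shows that $G$ has a sub-Gaussian tail, so $\int_J\sqrt{G(1-G)}<\infty$. Hence, uniformly on $\mathcal L_n\times\mathcal R_n$, we have $w\to G(J)$ and
$$\xi=\sqrt n\int_J\{G_n(t)-G(t)\}\,dt+o_P(1)=-\sqrt n\int\psi_J\,d(G_n-G)+o_P(1).$$
This gives the expansion in (b).

At $G=\Phi$ we have $\theta=0$, and $P>m$ on $(0,\infty)$. The only window is then the whole line. This proves the last assertion, and also (a) for $\varepsilon=0$. ∎

## 6. Second Order Analysis: The Limit of Adaptation

An estimator satisfying (2) can move only at a limited speed along a path of distributions. Beyond $\varepsilon^*$ we construct a path along which this speed is insufficient. The normal component moves steadily, while the amount and the asymmetry of the contamination oscillate a quarter period apart.

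**Theorem 6.1.** *No sequence of translation equivariant estimators attains Huber's bound at every level of a nonempty open subinterval of $(\varepsilon^*,1)$.*

*Proof:* Suppose that some sequence does. Let $k_0<k^*$ correspond to a level in the interval.

*Step 1: the path.* Let $v$ be odd and smooth, with compact support in $\{|x|>k_0\}$. Put $k=k(\tau)=k_0+\eta\sin\beta\tau$, and use dots for derivatives in $\tau$. Let $G_\tau$ be the translate by $\tau$ of the law with density $f_k(1+\dot kv)$.

For small $\eta$, this density belongs to the neighbourhood of level $1-c(k)$, since $f_k/\{c(k)\phi\}$ is bounded away from one on the support of $v$. With $\Pi=2\pi/\beta$, the law $G_\Pi$ is the translate of $G_0$ by $\Pi$. The family is continuously differentiable in quadratic mean. Denote its Fisher information by $\mathcal I(\tau)$.

*Step 2: the speed limit.* We add up the usual two point bounds along the path. Fix $z>0$. The smallest sum of error probabilities for testing $G_\tau$ against $G_{\tau+z/\sqrt n}$ tends to $2\bar\Phi(z\sqrt{\mathcal I(\tau)}/2)$, uniformly in $\tau$. This follows from uniform local asymptotic normality (Bickel et al., 1993, Section 2.1).

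Suppose both laws are translates of members of $\mathcal N_\varepsilon$, where (2) holds, and put $\sigma=\sqrt{V(\varepsilon)}$. Since $4\bar\Phi(x+1)<2\bar\Phi(x)$ for $x\ge0$, the two centring constants eventually differ by at most $\sigma(z\sqrt{\mathcal I}+2)/\sqrt n$. Otherwise the estimator would furnish a test beating the bound above.

By (2), the smallest median of the estimator is eventually within $\sigma/\sqrt n$ of its centring constant. So the two medians differ by at most $\sigma(z\sqrt{\mathcal I}+4)/\sqrt n$. By equivariance, the median increases by exactly $\Pi$ along the whole path.

Divide the path into finitely many arcs, use the largest level on each arc, and sum the bounds. Let $n\to\infty$, then $z\to\infty$, and then refine the division. We obtain
$$\Pi\le\int_0^\Pi\sqrt{\mathcal I/I(k)}\;d\tau\le\Pi+\int_0^\Pi\frac{\mathcal I-I(k)}{2I(k)}\,d\tau.\tag{22}$$

*Step 3: the information along the path.* Write $\psi=\psi_{[-k,k]}$ and
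$$w=\partial_k\log f_k=\frac{2p}k-(|x|-k)_+,\qquad N(k)=\int v\operatorname{sgn}(x)f_k .$$
In the moving coordinate, the score of the path is $\psi+\dot kw+(\ddot kv-\dot kv')/(1+\dot kv)$. Using parity and $\int\psi vwf_k=\int(vw)'f_k$, we find
$$\mathcal I=I+2\ddot k\,kN+\dot k^2\Big\{\int(w^2+v'^2)f_k-2N\Big\}+\ddot k^2\int v^2f_k+O(\eta^3).$$
Over a period, $\int\ddot k\,kN/I=-\int\dot k^2(kN/I)'$ and $\int\ddot k^2=\beta^2\int\dot k^2$. The last integral in (22) therefore equals
$$\frac{Q(v)+\beta^2\int v^2f_k}{2I}\int_0^\Pi\dot k^2\,d\tau+O(\eta^3),\qquad Q(v)=\int(w^2+v'^2)f_k-2\{N+I\,(kN/I)'\}.\tag{23}$$
The coefficients are evaluated at $k=k_0$, here and below.

*Step 4: the choice of $v$.* Let $Y$ be exponential with rate $k$. Put $\nu(y)=v(k+y)$ and $b_0=2pk^2/I$. Each tail of $F_k$ is exponential with mass $p$, so (1) gives
$$\int w^2f_k=\frac{2p(1+I)}{k^2},\qquad\int v'^2f_k=2p\,E\nu'(Y)^2,$$
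$$N+I\,(kN/I)'=2p\,E\{\nu(Y)(2-b_0-kY)\}=\frac{2p}k\,E\{\nu'(Y)(1-b_0-kY)\}.$$
For $\nu(0)=0$ and $\nu'(y)=(1-b_0-ky)/k$, these expressions give
$$Q=\frac{2p}{k^2}(I-b_0^2)=\frac{2p}{k^2I^2}\big\{I^3-(1-I)^2k^4\big\}.$$
This is negative, because $k_0<k^*$.

This $\nu$ can be approximated, in the norm $\{E\nu(Y)^2+E\nu'(Y)^2\}^{1/2}$, by smooth functions with compact support in $(0,\infty)$. So $Q(v)<0$ for some admissible $v$. Choosing first $\beta$ and then $\eta$ small makes (23) negative, which contradicts (22). ∎

## 7. The Breakdown Point and the Bias

**Theorem 7.1.**

(a) *For any law $G_0$ and any $\varepsilon<1/2$, $\ T((1-\varepsilon)G_0+\varepsilon K)$ is bounded over all $K$. The breakdown point is therefore $1/2$, the largest possible under translation equivariance.*

(b) *If $0<\varepsilon\le\varepsilon^*$ and $G\in\mathcal N_\varepsilon$, then $|T(G)|\le2\varepsilon(k+1/k)$.*

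*Proof:* (a) Let $G$ be the contaminated law. Choose $\pi_0\in(1/2,1-\varepsilon)$, and $R$ with $R(\pi_0-1/2)>\int_0^\infty q$. For all large $\theta$ we have $G(\theta-R)\ge\pi_0$, whatever $K$ may be. In (4), the integral over $[-a,0]$ is then nonnegative for every $a$, and the integral over $[0,b]$ is positive for small $b$. So $\Psi(\theta,G)>0$. The other direction is symmetric.

(b) We use the notation of Section 4, with $\theta>0$. If $A\le k$, Lemma 4.3 gives $\theta\le\varepsilon/\kappa$, which suffices. If $A>k$, the tangent to $\Lambda$ at $-A$ gives
$$2L(k)\le2\Delta k+\int_k^A\{\Delta-\Lambda'(-t)\}\,dt .$$
The integrand is at most $\varepsilon+h(t)\le2e(t)+2\varepsilon\bar\Phi(t)$. The integral is therefore at most $\{2e(k)+2\varepsilon\bar\Phi(k)\}/k\le2\varepsilon/k$. Finally, $2L(k)\ge\theta$ by (18). ∎

**Remark 7.1.** The bound in (b) has order $\varepsilon\sqrt{\log(1/\varepsilon)}$ as $\varepsilon\to0$. This is also the order of the maximum bias of Huber's estimator tuned to the true level.

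## 8. Concluding Remarks

In the normal location model with known scale, full efficiency is compatible with Huber's minimax bound at all levels up to $\varepsilon^*$, under arbitrary contamination. The threshold appears in two independent calculations: in the slope identity (6) for one estimator, and in the quadratic form (23), which constrains all equivariant estimators.

The result also strengthens the conclusion of Lindsay (1994) and Ghosh et al. (2017) about first order analysis. At the model, the influence function cannot distinguish the sample mean from an estimator that is minimax over this entire range.

Our criterion concerns dispersion. The bias is bounded in Theorem 7.1, but it is not minimized. At a law with several windows the limit distribution need not be normal, although (2) still holds. We have not treated unknown scale or other parametric models, and the exact cost of adaptation beyond $\varepsilon^*$ remains to be found.
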